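# EXACT COMPLEXITY OF DECOMPOSABLE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of a conditional independence model is the least number of statements that generate it. Studený introduced four types of complexity, conjectured that they coincide for decomposable models, and asked for exact formulas. For decomposable models we prove a lower bound on the semi-graphoid and probabilistic complexity, expressed through prefix codes attached to the separators of the graph. The bound is always attained, and both its value and an optimal basis can be computed in polynomial time. The common value $s$ of these two types and the common value $g$ of the other two satisfy $g\le s\le 2^g-1$. Every such pair occurs, so the conjecture is false. Computing $g$ is NP-hard for decomposable models, and computing $s$ is #P-hard for general undirected graph models.

AMS classification: 68T30, 62H05, 05C85.
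Keywords: decomposable model, semi-graphoid, complexity, chordal graph, Kraft inequality.

## 1 INTRODUCTION

A graphical model usually asserts exponentially many conditional independence statements, but a few of them may imply all the others. How many have to be checked? Studený [13] called the least such number the *complexity* of the model. It has four versions, according to whether one reasons with the semi-graphoid rules, the graphoid rules, all discrete distributions, or positive ones. He showed that an optimal generating set can be chosen among the dominant statements. He also conjectured that the four versions agree for decomposable models, that is, for models of chordal graphs, and asked for exact formulas or methods of calculation for common graphical models ([13], Section 4.3).

The classical answers are upper bounds. One statement per variable suffices for a Bayesian network [14]. For a chordal graph with $m$ cliques, the $m-1$ statements read off a junction tree suffice; see [2] for the database version. Later work on economical representation has treated stable statements [16] and elementary statements [4, 11]. For graphoids the question is a biclique covering problem, and in that setting a logarithmic construction for paths [15] and a lower bound $\log_2 m$ [9] are known. To our knowledge, the exact semi-graphoid complexity has not been determined even for trees.

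In this paper we determine it for all decomposable models. The second section recalls the definitions and explains why, for undirected graphs, the four complexities reduce to two numbers $s$ and $g$. The third section contains the main results: a min-max formula for $s$ on chordal graphs, a polynomial-time procedure evaluating it, and an explicit formula for trees. In the fourth section we find all pairs $(g,s)$ attained by decomposable models, which refutes the conjecture with the largest possible gap. We also show that, unless P = NP, efficient calculation extends neither to $g$ nor to all undirected graphs. The fifth section lists open questions.

## 2 BASIC CONCEPTS

Throughout, $N$ is a set of $n\ge1$ variables, $AB$ stands for $A\cup B$, and $\log$ is the binary logarithm.

### 2.1 Complexity

**DEFINITION 1** A *triplet* $\langle A,B|C\rangle$ consists of pairwise disjoint subsets of $N$ with $A,B\neq\emptyset$. It is *saturated* if $ABC=N$. For a set $\mathcal B$ of triplets, $sem(\mathcal B)$ is its closure under the following rules:

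- symmetry: $\langle A,B|C\rangle\to\langle B,A|C\rangle$,
- decomposition: $\langle A,BC|D\rangle\to\langle A,C|D\rangle$,
- weak union: $\langle A,BC|D\rangle\to\langle A,B|CD\rangle$,
- contraction: $\langle A,B|CD\rangle\ \&\ \langle A,C|D\rangle\to\langle A,BC|D\rangle$.

The closure $gra(\mathcal B)$ also uses

- intersection: $\langle A,B|CD\rangle\ \&\ \langle A,C|BD\rangle\to\langle A,BC|D\rangle$.

The closure $pro(\mathcal B)$ consists of the triplets that hold, as conditional independence statements, in every distribution of finite-valued variables in which $\mathcal B$ holds. Allowing only strictly positive distributions gives $pos(\mathcal B)$. If $c$ is one of these four operations and $c(\mathcal M)=\mathcal M$, then
$$\mathrm{com}_c(\mathcal M)=\min\{|\mathcal B|\,;\ c(\mathcal B)=\mathcal M\}.$$
A set $\mathcal B$ with $c(\mathcal B)=\mathcal M$ is a *generator*, and a generator of least size is an *optimal basis*.

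### 2.2 Undirected graph models

**DEFINITION 2** Let $G$ be an undirected graph on $N$. Its model $\mathcal M(G)$ consists of the triplets $\langle A,B|C\rangle$ such that every path from $A$ to $B$ meets $C$. A non-empty set $X\subseteq N$ is called *connected* or *disconnected* according to the subgraph it induces. A triplet $\langle A,B|C\rangle$ *splits* $X$ if $X\subseteq AB$ and $X$ meets both $A$ and $B$.

The model $\mathcal M(G)$ is closed under all four operations [6, 13]. Each of its triplets $\langle A,B|C\rangle$ follows by symmetry and decomposition from a saturated one: put the components of $G-C$ that meet $A$ on one side and the remaining components on the other. We may therefore restrict attention to generators made of saturated triplets.

The next lemma restates known completeness results. For (i) compare [6, 12, 17]; part (ii) rests on the equivalence of the pairwise and global Markov properties. We include a proof of the form needed here.

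**LEMMA 1** Let $\mathcal B\subseteq\mathcal M(G)$ consist of saturated triplets.

(i) $sem(\mathcal B)=\mathcal M(G)$ iff $pro(\mathcal B)=\mathcal M(G)$ iff every disconnected set is split by a member of $\mathcal B$.

(ii) $gra(\mathcal B)=\mathcal M(G)$ iff $pos(\mathcal B)=\mathcal M(G)$ iff every pair of non-adjacent vertices is split by a member of $\mathcal B$.

*Proof:* In both parts the first condition implies the second, by soundness of the rules.

(i) Suppose that a disconnected set $X$ is not split. Let the variables in $X$ be copies of one fair bit, and let the others be constant. A saturated triplet fails in this distribution exactly when it splits $X$. Thus $\mathcal B$ holds and some triplet of $\mathcal M(G)$ fails, so $pro(\mathcal B)\ne\mathcal M(G)$.

Now suppose that every disconnected set is split. We derive each saturated $\langle A,B|C\rangle\in\mathcal M(G)$ by induction on $|AB|$, regarding triplets with an empty side as derived. A member of $\mathcal B$ splits $AB$ into parts $X_0,X_1$ and gives $\langle X_0,X_1|C\rangle$ by weak union. Put $A_j=A\cap X_j$ and $B_j=B\cap X_j$.

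Induction gives $\langle A_0,B_0|X_1C\rangle$. Contraction with $\langle A_0,X_1|C\rangle$ gives $\langle A_0,BA_1|C\rangle$, and hence $\langle A_0,B|A_1C\rangle$. In the same way we obtain $\langle A_1,BA_0|C\rangle$, and hence $\langle A_1,B|C\rangle$. One more contraction gives $\langle A,B|C\rangle$.

(ii) Suppose that a non-adjacent pair $\{a,b\}$ is not split. Let $a,b$ be dependent bits with a positive joint distribution, and let the other variables be independent fair bits, independent of $(a,b)$. A triplet fails exactly when it splits $\{a,b\}$, so $pos(\mathcal B)\ne\mathcal M(G)$.

If all non-adjacent pairs are split, weak union gives $\langle a,b|N\setminus\{a,b\}\rangle$ for each of them. Intersection then gives every saturated $\langle A,B|C\rangle\in\mathcal M(G)$, by induction on $|AB|$. □

**CONVENTION 1** In view of Lemma 1 we write
$$s(G)=\mathrm{com}_{sem}(\mathcal M(G))=\mathrm{com}_{pro}(\mathcal M(G)),\qquad g(G)=\mathrm{com}_{gra}(\mathcal M(G))=\mathrm{com}_{pos}(\mathcal M(G)).$$

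Clearly $g(G)\le s(G)$. Restricting triplets to a subset of the vertices shows that neither number increases on passing to an induced subgraph.

**DEFINITION 3** The *boundary* $\partial K$ of $K\subseteq N$ is the set of vertices outside $K$ that have a neighbour in $K$. Two sets *touch* if they intersect or are joined by an edge. A set $S$, possibly empty, is a *separator* if at least two components of $G-S$ have boundary $S$. The components with boundary $S$ are the *blocks* of $S$, and their collection is denoted by $\mathcal K(S)$. A *clique* is a maximal complete set.

These are the usual minimal separators and their full components. A block $K$ determines its separator $\partial K$, and a complete set meets at most one block of each separator. We shall also use two immediate observations.

(A) A connected set that touches $K$ is contained in $K$ or meets $\partial K$.

(B) A complete set that meets $K$ is contained in $K\cup\partial K$.

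### 2.3 Chordal graphs

A graph is *chordal* if it has no induced cycle of length at least four; its model is then *decomposable*. We use the following standard facts about chordal graphs [3].

(C1) Every separator is complete.

(C2) There are $m\le n$ cliques. They can be arranged in a *junction tree*, that is, a tree in which the cliques containing any given vertex form a subtree.

It follows that the cliques meeting a connected set form a subtree. Pairwise intersecting subtrees have a common element, which gives a third fact.

(C3) If $K$ is connected and $\partial K$ is complete, then some clique contains $\partial K$ and meets $K$.

The *label* of an edge joining cliques $Q,Q'$ is $Q\cap Q'$. The next lemma is a form of the familiar freedom in choosing a junction tree.

**LEMMA 2** Let $G$ be chordal, and fix a linear order on the blocks of each separator. There is a junction tree such that, for every union of consecutive blocks of a separator, the cliques meeting that union form a subtree. Moreover,
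$$\sum_S\bigl(|\mathcal K(S)|-1\bigr)\le m-1. \tag{1}$$

*Proof:* Take any junction tree and a separator $S$ with ordered blocks $K_1,\dots,K_f$. The cliques containing $S$ form a subtree. By (C1) and (C3), each of them contains $S$ properly, and so meets exactly one $K_j$. Hence this subtree is partitioned into $f$ subtrees, which are non-empty by (C3). They are joined by $f-1$ edges, all labelled $S$. Summing over $S$ proves (1).

Choose a clique $Q_j$ in the $j$-th subtree, and replace those $f-1$ edges by the edges from $Q_j$ to $Q_{j+1}$, for $1\le j<f$. We obtain a tree with the same multiset of labels. A tree on the cliques is a junction tree iff, for each vertex, the number of labels containing it is one less than the number of cliques containing it. So the new tree is a junction tree.

Edges with other labels are unaffected, and we may treat all separators in turn. In the final tree, the subtree of cliques meeting $K_j$ is joined by an edge to the subtree of cliques meeting $K_{j+1}$. □

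## 3 SEMI-GRAPHOID COMPLEXITY

We first express $s(G)$ as a colouring problem. For chordal graphs this becomes an optimization over code lengths, which we then solve.

### 3.1 A min-max formula

**DEFINITION 4** A *hierarchy* of a separator $S$ is a rooted tree whose leaves are the blocks of $S$ and whose inner nodes have two children each. A node is identified with the union of the blocks below it. A *system* consists of one hierarchy for each separator.

The components of a node are its blocks, so distinct nodes of a system are distinct subsets of $N$.

**LEMMA 3** For any undirected graph $G$, we have $s(G)\le k$ iff the inner nodes of some system can be coloured with $k$ colours so that distinct touching nodes get different colours.

*Proof:* Let $\mathcal B$ be a semi-graphoid generator consisting of at most $k$ saturated triplets. We build the hierarchy of $S$ from the top, starting with the union of all its blocks. A node $T$ containing at least two blocks is disconnected, so some $\langle A,B|C\rangle\in\mathcal B$ splits it. Use this triplet as the colour of $T$, and give $T$ the children $T\cap A$ and $T\cap B$. These are unions of blocks.

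Every vertex of $S$ has neighbours in both $A$ and $B$, so $S\subseteq C$. The blocks in $T$ are therefore components of $G-C$. If two nodes of this colour touch, they must share such a component. They then lie in the same hierarchy, one below the other. But a proper descendant of a node of this colour lies inside $A$ or inside $B$, and is not split by the triplet. Hence the two nodes are equal.

Conversely, suppose that a coloured system is given. For each colour in use, let $A$ be the union of the first children of the nodes of that colour, and $B$ the union of their second children. The sets $A$ and $B$ do not touch, so $\langle A,B|N\setminus AB\rangle\in\mathcal M(G)$. We show that these triplets split every disconnected set $X$.

Choose an inclusion-minimal $S\subseteq N\setminus X$ such that $X$ meets at least two components of $G-S$. By minimality, every vertex of $S$ has a neighbour in every component that meets $X$. Thus $S$ is a separator and $X$ lies in the union of its blocks. The lowest node containing $X$ in the hierarchy of $S$ is an inner node, and both its children meet $X$. The triplet of its colour splits $X$, and Lemma 1 applies. □

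**DEFINITION 5** A *length function* assigns a positive integer $\ell(K)$ to every block $K$, subject to Kraft's inequality
$$\sum_{K\in\mathcal K(S)}2^{-\ell(K)}\le1\qquad\text{for every separator }S.$$
For any function $\ell$ on the blocks, the *load* $\ell[Q]$ of a clique $Q$ is the sum of $\ell(K)$ over all blocks $K$ that meet $Q$.

**THEOREM 1** For every chordal graph $G$,
$$s(G)=\min_{\ell}\ \max_{Q}\ \ell[Q],$$
where $\ell$ ranges over length functions and $Q$ over cliques.

*Proof:* Take a system coloured with $s(G)$ colours as in Lemma 3, and let $\ell(K)$ be the depth of $K$ in its hierarchy. This is a length function. A clique $Q$ meets exactly $\ell[Q]$ inner nodes, and these touch pairwise. Hence $\ell[Q]\le s(G)$ for all $Q$, which proves the lower bound.

Conversely, let $\ell$ be a length function with all loads at most $k$. By Kraft's inequality, the blocks of each separator have a binary prefix code with lengths $\ell(K)$. Suppressing the nodes with one child in the code tree gives a hierarchy in which $K$ has depth at most $\ell(K)$. In the resulting system every clique meets at most $k$ inner nodes.

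Order the leaves of each hierarchy from left to right and take the junction tree from Lemma 2. For each inner node $T$, the cliques meeting $T$ form a subtree. Two nodes touch iff some clique meets both, that is, iff their subtrees intersect.

Root the junction tree, and let $Q_T$ be the clique meeting $T$ that is nearest to the root. Colour the inner nodes greedily, in order of increasing depth of $Q_T$. Every earlier node that touches $T$ meets $Q_T$, so there are at most $k-1$ such nodes. Thus $k$ colours suffice, and Lemma 3 gives $s(G)\le k$. □

For example, the edgeless graph on $n\ge2$ vertices has the single separator $\emptyset$, with $n$ blocks. Mutual independence of $n$ variables therefore has complexity $\lceil\log n\rceil$.

### 3.2 Complexity calculation

In this subsection $G$ is chordal. The codes of different separators interact through the loads, so they cannot be optimized separately. An exchange argument limits this interaction.

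**LEMMA 4** The minimum in Theorem 1 is attained by a length function with the following property: if two blocks of length at least 2 touch, then one contains the other.

*Proof:* If a separator has only two blocks, we may give both length 1. Among the optimal length functions that do so for all such separators, choose one with the *largest* sum $\sum_K\ell(K)$. This is possible because all lengths are at most $s(G)$.

Suppose that blocks $K,K'$ of length at least 2 touch and neither contains the other. Put $S=\partial K$ and $S'=\partial K'$. By (A), $K'$ meets $S$ and $K$ meets $S'$; in particular $S\ne S'$. By (B) and (C1), $S'\subseteq K\cup S$.

Any block $L\ne K$ of $S$ is therefore disjoint from $S'$. It is also adjacent to a vertex of $S\cap K'$, so $L\subseteq K'$ by (A). Symmetrically, every block of $S'$ other than $K'$ lies in $K$.

Decrease $\ell(K)$ and $\ell(K')$ by one, and increase by one the lengths of all other blocks of $S$ and $S'$. With $x=2^{-\ell(K)}\le1/4$, the new Kraft sum of $S$ is at most $2x+(1-x)/2<1$. The same holds for $S'$.

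A clique meeting a lengthened block of $S$ also meets $K'$, and a clique meeting a lengthened block of $S'$ also meets $K$. So no load increases. Both separators have at least three blocks, so the sum of the lengths strictly increases. This contradicts the choice of $\ell$. □

We now use dynamic programming over blocks, a device known from the computation of treewidth [5].

**DEFINITION 6** A *region* is a block or the whole set $N$. A separator *belongs to* a region $K$ if it meets $K$ or if $K=N$.

A *centre* of $K$ is a clique or separator $Z$ with $\partial K\subseteq Z\subseteq K\cup\partial K$; if $K$ is a block, we also require that $Z$ meets $K$. Given $K$ and $Z$, let $\mathcal L$ be the collection of components of $G-Z$ contained in $K$, and put $\mathcal L_R=\{L\in\mathcal L\,;\ \partial L=R\}$.

By (C3), every region has a centre that is a clique.

**LEMMA 5** Let $Z$ be a centre of a region $K$.

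(i) The members of $\mathcal L$ partition $K\setminus Z$, and they are blocks properly contained in $K$.

(ii) A clique meeting $K$ either equals $Z$ or meets exactly one member of $\mathcal L$.

(iii) A separator $S\not\subseteq Z$ belonging to $K$ belongs to exactly one $L\in\mathcal L$. Each block of $S$ is properly contained in $L$ or meets $Z$.

(iv) The separators contained in $Z$ and belonging to $K$ are exactly the sets $R$ with $\mathcal L_R\ne\emptyset$. The blocks of such an $R$ are the members of $\mathcal L_R$ and, if $R\ne Z$, one further block, which meets $Z$.

*Proof:* (i) Since $\partial K\subseteq Z$, a component of $G-Z$ that touches $K$ lies in $K$, by (A). This gives the partition.

Let $L\in\mathcal L$ and $R=\partial L$, so that $L$ is a component of $G-R$. If $R\ne Z$, then $Z\setminus R$ lies in a second component of $G-R$, whose boundary is $R$ because $Z$ is complete. If $R=Z$, then $Z$ is not a clique by (C3), so it is a separator. In both cases $L$ is a block. Finally $L\neq K$, because either $Z$ meets $K$ or $K=N$, which is not a block.

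(ii), (iii) The clique or separator in question is a complete subset of $K\cup\partial K$. Its part outside $Z$, if non-empty, lies in a single $L\in\mathcal L$. A clique contained in $Z$ equals $Z$. If $S$ meets $L$, then each block of $S$ touches $L$ and differs from $L$. By (A) it is properly contained in $L$ or meets $\partial L\subseteq Z$.

(iv) If $L\in\mathcal L_R$, then $R$ is a separator by (i). If $K$ is a block, it is connected and properly contains $L$, so it meets $R$ by (A).

Conversely, let $R\subseteq Z$ be a separator belonging to $K$. A block of $R$ disjoint from $Z$ is a component of $G-Z$ that touches $K$, so it is in $\mathcal L_R$. A block of $R$ that meets $Z$ contains $Z\setminus R$. There is exactly one such block if $R\ne Z$, and none otherwise. As $R$ has at least two blocks, $\mathcal L_R\ne\emptyset$. □

**COMPLEXITY PROCEDURE** Let $b(Q)$ be the number of blocks that meet the clique $Q$. Compute a number $h(K)$ for every region $K$, in order of increasing size, as follows.

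1. For each centre $Z$ of $K$ and each $R$ with $\mathcal L_R\ne\emptyset$, form the number
$$\Bigl\lceil\log\sum_{L\in\mathcal L_R}2^{h(L)}\Bigr\rceil-\delta_R, \tag{2}$$
where $\delta_R=1$ if $R=Z$, and $\delta_R=0$ otherwise.
2. Let the *value* of $Z$ be the largest of these numbers, with $b(Z)$ included among them if $Z$ is a clique.
3. Let $h(K)$ be the least value of a centre of $K$.

The rounded logarithm in (2) is Golumbic's formula for an optimal merging tree [7].

**THEOREM 2** For every chordal graph, $s(G)=h(N)$. This number can be computed with $O(n^3)$ operations on integers of $O(n)$ bits. An optimal semi-graphoid basis of $\mathcal M(G)$, which is also an optimal probabilistic basis, can be found in polynomial time.

*Proof:* By a *$K$-assignment* we mean a non-negative integer function $e$ on the blocks which vanishes except on blocks properly contained in $K$, and which satisfies
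$$\sum_{L\in\mathcal K(S)}2^{-e(L)}\le2\qquad\text{for all separators }S\text{ belonging to }K.$$
Its *cost* is the maximum of $b(Q)+e[Q]$ over the cliques $Q$ that meet $K$. Call a block $L$ *positive* if $e(L)>0$, and call $e$ *nested* if of any two touching positive blocks one contains the other.

The $N$-assignments are exactly the functions $\ell-1$ with $\ell$ a length function. By Theorem 1 and Lemma 4, their least cost is $s(G)$, and it is attained by a nested one. It therefore suffices to prove the following by induction on $|K|$.

(a) Some $K$-assignment has cost at most $h(K)$.

(b) Every nested $K$-assignment has cost at least $h(K)$.

Fix a centre $Z$, and consider the $K$-assignments that vanish on all blocks meeting $Z$. Every positive block then lies within a member of $\mathcal L$. By Lemma 5(iii) and (iv), such an assignment amounts to an arbitrary $L$-assignment $e_L$ for each $L\in\mathcal L$, together with integers $e(L)\ge0$ satisfying
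$$\sum_{L\in\mathcal L_R}2^{-e(L)}\le2^{\delta_R}\qquad\text{whenever }\mathcal L_R\neq\emptyset. \tag{3}$$
By Lemma 5(ii), its cost is the maximum of the numbers $e(L)+\mathrm{cost}(e_L)$ and, if $Z$ is a clique, of $b(Z)$.

To prove (a), take a centre of least value and choose the $e_L$ by induction. For $L\in\mathcal L_R$ put $e(L)=t_R-h(L)$, where $t_R$ is the number (2). Then (3) holds. Also $e(L)\ge0$: this is clear if $\delta_R=0$, and if $\delta_R=1$ it holds because the sum in (2) has at least two terms. The cost is at most $h(K)$.

To prove (b), let $e$ be nested. We first find a centre that meets no positive block. Take a clique $Q$ that is a centre of $K$. If no positive block meets $Q$, let $Z=Q$.

Otherwise choose an inclusion-maximal positive block $P$ meeting $Q$, and let $Z=\partial P$. Since $P$ is properly contained in $K$,
$$\partial K\subseteq Q\setminus P\subseteq\partial P\subseteq K\cup\partial K.$$
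If $K$ is a block, it meets $\partial P$ by (A). So $Z$ is a centre. A positive block meeting $Z$ would touch $P$ without being contained in it. It would then contain $P$ properly, contrary to maximality.

The description above thus applies to $e$ and $Z$, and each $e_L$ is nested. Let $t$ be the cost of $e$. Induction gives $t\ge e(L)+h(L)$ for all $L\in\mathcal L$, and (3) yields
$$\sum_{L\in\mathcal L_R}2^{h(L)}\le2^{t+\delta_R}.$$
Hence $t$ is at least each number (2). Also $t\ge b(Z)$ if $Z$ is a clique. This proves (b).

It remains to count operations. A junction tree can be found by the standard methods [3], and by the proof of Lemma 2 every separator is among its labels. By (1) there are $O(n)$ regions and $O(n)$ possible centres. The components of all graphs $G-Z$ and the numbers $b(Q)$ can be tabulated in $O(n^3)$ steps. Each pair $(K,Z)$ then takes $O(n)$ operations. Since $b(Q)\le n$, induction gives $h(K)\le n+|K|$, which bounds the size of the integers.

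Finally, the proof of (a) produces an optimal length function. The constructions in Theorem 1 and Lemma 3 turn it into an optimal basis in polynomial time. □

### 3.3 Trees

For a tree rooted at $r$, put $\rho_r(v)=0$ if $v$ has no children, and otherwise
$$\rho_r(v)=\Bigl\lceil\log\sum_{w\text{ child of }v}2^{\rho_r(w)}\Bigr\rceil .$$

**THEOREM 3** If $G$ is a tree with $i\ge1$ non-leaf vertices, then
$$s(G)=i-1+\min_r\rho_r(r),$$
where $r$ ranges over the non-leaf vertices.

*Proof:* The separators are the non-leaf vertices, the cliques are the edges, and $b(Q)=i$ for every edge $Q$. Let $K$ be a block with boundary $\{u\}$, and let $v\in K$ be the neighbour of $u$. The only centre of $K$ is $\{u,v\}$, so induction gives $h(K)=i+\rho_u(v)$.

For the region $N$, a centre $\{r\}$ has value $i-1+\rho_r(r)$. A centre $\{u,v\}$ has value $i+p$, where $p=\max\{\rho_v(u),\rho_u(v)\}$. At least one end of this edge, say $u$, is not a leaf, and $\rho_u(u)\le\log(2^p+2^p)=p+1$. So an edge is never a better centre than the best vertex. □

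A path on $n\ge3$ vertices thus has $s=n-2$. The complete binary tree of depth $d\ge1$ has $s=2^d+d-2$, since $\rho_r(r)$ is at least the logarithm of the number of leaves, with equality at the usual root. Its junction tree supplies $2^{d+1}-3$ statements.

## 4 COMPARISON OF COMPLEXITIES

### 4.1 The attainable values

The conjecture of [13] fails already for the path $1-2-3-4-5$. Here $s=3$, while the two triplets $\langle 12,45|3\rangle$ and $\langle 3,15|24\rangle$ split all non-adjacent pairs. The next theorem describes exactly how far it fails. In the proof, the inequality $m\le2^g$ is that of Lyu and Hicks [9], and the Gray code construction is that of Vielma and Nemhauser [15].

**THEOREM 4** Let $g,s$ be non-negative integers. There is a chordal graph $G$ with $g(G)=g$ and $s(G)=s$ iff
$$g\le s\le2^g-1 .$$

*Proof:* Let $G$ be chordal with $m$ cliques. By (1) a system has at most $m-1$ inner nodes, so $s(G)\le m-1$ by Lemma 3.

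Take $g(G)$ triplets $\langle A_t,B_t|C_t\rangle\in\mathcal M(G)$ that split all non-adjacent pairs, and record for each clique which of the sets $A_t$ it meets. Given two distinct cliques, some vertex of one is non-adjacent to some vertex of the other. So for some $t$ one clique meets $A_t$, while the other meets $B_t$ and hence misses $A_t$. The records are therefore distinct, and $m\le2^{g(G)}$. This proves necessity.

For sufficiency, the complete graph gives $(0,0)$, so let $s\ge1$. Consider families of integer intervals in $\{0,\dots,s\}$ that contain
$$\{0\},\ \{0,1\},\ \{1,2\},\ \dots,\ \{s-1,s\},\ \{s\}.$$
Their intersection graphs are chordal. Each has at most $s+1$ cliques, because pairwise intersecting intervals share a point. Each contains an induced path on $s+2$ vertices. Hence all these graphs have semi-graphoid complexity exactly $s$.

For the smallest family, put $k=\lceil\log(s+1)\rceil$. Assign to $0,\dots,s$ distinct binary words of length $k$ such that consecutive words differ in one place. Let $A_t$ consist of the intervals on which the $t$-th bit is always 0, and $B_t$ of those on which it is always 1. No edge joins $A_t$ to $B_t$. The words of each interval form a subcube, and two disjoint subcubes take opposite constant values in some coordinate. So every non-adjacent pair is split, and the graphoid complexity is at most $k$.

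For the family of all intervals, consider the non-adjacent pairs $\{[0,j-1],[j,s]\}$, where $1\le j\le s$. Suppose that one triplet of the model splits the pairs with indices $j<j'$. The interval $[0,j'-1]$ is adjacent to both members of the $j$-th pair, so it can lie on neither side, a contradiction. The graphoid complexity is therefore $s$.

Now pass from the smallest family to the largest, adding one interval at a time. A new vertex raises the graphoid complexity by at most one: put it into all old conditioning sets and, if it has non-neighbours, add a triplet separating it from them. Thus every value from $k$ to $s$ is attained. These are exactly the values $g$ with $g\le s\le 2^g-1$. □

A large gap is common among trees, as a random covering argument in the style of [1] shows. Root a tree on $n\ge3$ vertices and label its vertices independently and uniformly by $0$, $1$ or $*$. Let $A$ consist of the vertices labelled 0 that have no parent labelled 1, and define $B$ symmetrically. No edge joins $A$ to $B$, and a given non-adjacent pair is split with probability at least $2/27$.

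After $\lceil27\ln n\rceil$ independent trials, the expected number of unsplit non-adjacent pairs is below one. Hence $g(G)\le\lceil27\ln n\rceil$, whereas Theorem 3 gives $s(G)\ge i$. The conjecture fails for every tree with more than $\lceil27\ln n\rceil$ non-leaf vertices.

### 4.2 Limits of calculation

Let $H$ be a bipartite graph with parts $X,Y$. A *biclique* of $H$ is a pair of non-empty sets $A\subseteq X$, $B\subseteq Y$ with all edges between them present. Computing the least number $\beta(H)$ of bicliques covering the edges of $H$ is NP-hard [10]. Counting the maximal bicliques is #P-hard [8]. The count in [8] also admits up to two maximal pairs with an empty side, which are easily recognized.

**THEOREM 5** (i) Computing $g(G)$ is NP-hard for chordal graphs.

(ii) Computing $s(G)$ is #P-hard for complements of bipartite graphs.

*Proof:* (i) Let $H'$, with parts $X',Y'$, consist of $t=|Y|+3$ disjoint copies of $H$. Define $G$ by making $X'$ complete and $Y'$ edgeless, and by joining $x\in X'$ to $y\in Y'$ iff they are not adjacent in $H'$. This graph is chordal.

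The set $X'$ meets at most one side of a triplet of $\mathcal M(G)$. So the edges of $H'$ split by one triplet, if there are any, form a biclique. Conversely, every biclique gives a triplet of $\mathcal M(G)$, and the pairs inside $Y'$ can be split by $\lceil\log|Y'|\rceil<t$ further triplets. Thus
$$t\,\beta(H)\le g(G)<t\,\beta(H)+t,$$
and $g(G)$ determines $\beta(H)$.

(ii) Let $G$ be the complement of $H$. Up to symmetry, the saturated triplets of $\mathcal M(G)$ correspond to the bicliques $(A,B)$ of $H$, and the disconnected sets are the unions $AB$ of bicliques. The triplet of $(A,B)$ splits $A'B'$ iff $A'\subseteq A$ and $B'\subseteq B$. By Lemma 1, $s(G)$ is the number of maximal bicliques of $H$. □

## 5 CONCLUSIONS

The least number of conditional independence statements needed to verify a decomposable model for arbitrary discrete distributions is given by Theorem 1, and an optimal list can be found in polynomial time. The lower bound uses only binary variables. If the distribution is known to be positive, the number can drop from $s$ to $\lceil\log(s+1)\rceil$ but no further, and finding the optimum becomes NP-hard. Two directions remain open.

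### 5.1 Graphoid complexity of trees

For a tree on $n\ge3$ vertices we have shown $\lceil\log(n-1)\rceil\le g(G)\le\lceil27\ln n\rceil$, and paths attain the lower bound. We do not know whether $g(G)\le\log n+O(1)$ for all trees, or whether $g$ can be computed in polynomial time on trees.

### 5.2 Other undirected graphs

Lemma 3 and the lower bound of Theorem 1 hold for every undirected graph. The hardness in Theorem 5(ii) comes from graphs with very many separators. It would be interesting to know whether $s(G)$ can be computed efficiently for wider classes with polynomially many separators, such as weakly chordal graphs.
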